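\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,lmodern,amsmath,amssymb,amsthm,natbib,hyperref}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Salg}{S_{\mathrm{alg}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Thresholds for Stickiness of the Fr\'echet Mean of Gene Trees\\ under Random Recent Hybridization}
\author{Claude}
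\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\begin{abstract}
The Fr\'echet mean of gene trees in Billera-Holmes-Vogtmann tree space is often unresolved and sticky, and hybridization has been proposed as a cause. We ask how much hybridization this takes. In our model each of $n$ taxa is, independently with probability $p$, regrafted onto a uniformly chosen pendant edge of a binary species tree. The interior edge lengths of the gene trees are arbitrary within a fixed ratio. For every species tree, the population mean has the species topology if $p$ is below a constant multiple of $1/\Delta$, where $\Delta$ measures local imbalance. It does not if $p\le 1/10$ is above a constant multiple of $(\log n)/\Delta$. For Yule species trees, resolution is lost at $n^{1/2+o(1)}$ hybrids per gene. For uniformly random species trees there is a sharp threshold at $3\log n/(8u(1-u))$ hybrids per gene, where $u$ is the proportion of taxa on one side of the most balanced split. With high probability, the mean has the species topology below this threshold, and above it has a vertex of degree at least $n^{1/2-o(1)}$ which the sample means eventually share. For these trees, at logarithmic rates and up to $o(\sqrt n)$ exceptions, a species split lies in the mean exactly when it occurs in a fraction at least $n^{-3/4}$ of the gene trees. The split-by-split algorithm of Lammers, Nye and Huckemann obeys the same rule with $n^{-1/2}$. For both kinds of random species tree, collapse to the star tree requires a linear number of hybrids.
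\end{abstract}

\section{Introduction}

The tree space $\TT$ of \citet{bhv}, or BHV space, consists of all edge-weighted phylogenetic trees on a given set of $n$ taxa. It is a Hadamard space, so for a distribution $P$ with finite second moment the Fr\'echet function
\[
F_P(x)=\frac12\int_\TT d^2(x,y)\,\mathrm dP(y)
\]
is strictly convex and has a unique minimizer $\mu$, the Fr\'echet mean \citep{sturm}. The mean of fully resolved trees need not be resolved. Sample means may even be confined to a set of unresolved trees for all large sample sizes, which is called \emph{stickiness} \citep{hotz,bardenle,flavors}.

\citet{lnh} found that the mean of 4260 baboon gene trees is the star tree, and offered hybridization as an explanation. A hybridization event acts on a gene tree as a subtree prune and regraft (SPR) move, and a single such move can change every split along a long path. They suggested that unresolved and sticky means should result. This leads to a quantitative question: \emph{how many hybridization events per gene does it take before the mean loses the species tree, before it becomes sticky, and before it is the star tree?}

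We answer this for hybridization between present-day taxa. At each gene, each taxon is a hybrid with probability $p$ and then inherits the gene from a uniformly chosen donor. Interior edge lengths lie in a fixed interval $[1,\Lambda]$ and are otherwise arbitrary. The answer depends strongly on the shape of the species tree $T$. In terms of the expected number $np$ of hybrids per gene, and with high probability when $T$ is random, it is as follows.
\begin{center}
\begin{tabular}{l|c|c}
species tree & species topology is lost at & mean becomes the star tree at\\ \hline
completely balanced & order $n$ & order $n$\\
Yule & between orders $\sqrt n$ and $\sqrt n\log n$ & order $n$\\
uniformly random & $(1+o(1))\,3\log n/(8u_T(1-u_T))$ & order $n$
\end{tabular}
\end{center}
Here $u_Tn$ is the number of taxa on the smaller side of the most balanced split of $T$. In the last two rows, the mean is unresolved and sticky beyond the first threshold. For an arbitrary species tree and $p\le1/10$, Theorem~\ref{thm:balance} locates the loss of the species topology up to a factor of order $\log n$, using a single index of imbalance.

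For uniformly random $T$ and $np=c\log n$ we also determine which species splits survive (Theorem~\ref{thm:rule}). Majority-rule consensus keeps those of frequency above $1/2$. Up to $o(\sqrt n)$ exceptions, the Fr\'echet mean keeps those of frequency above $n^{-3/4}$, so it can retain correct splits which nearly every gene tree contradicts. The algorithm of \citet{lnh} for finding splits of the mean reaches only frequency $n^{-1/2}$, and it stops recovering $T$ at two thirds of the rate that the mean tolerates.

The closest earlier results are the sufficient conditions for a split to lie in the mean, due to \citet{anaya} and improved by \citet{lnh}. These test one split at a time. Theorem~\ref{thm:sharp} shows that such tests, even when iterated, do not reach the threshold, and they cannot show that a split is absent. Optimality conditions and the consequences of stickiness for a given distribution were studied by \citet{mop}, \citet{bardenle} and \citet{spm}. More recently, \citet{jaffe} obtained precise asymptotics for the time at which sample means stick in codimension one. \citet{brownowen} observed in experiments that the mean is binary more often than the majority-rule tree, and our results quantify this within a model.

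Random transfers have been analyzed for other estimators \citep{rochsnir,slhs}. In a model that also allows ancient transfers, \citet{dr} reconstruct the species tree from the leaves inwards under a small constant rate of transfer per edge. One of our arguments (Proposition~\ref{prop:present}(i)) also proceeds from the leaves inwards. We know of no earlier threshold for the Fr\'echet mean under hybridization or transfer.

Section~\ref{sec:bhv} sets up the geometry and the model. Section~\ref{sec:all} treats arbitrary species trees, Section~\ref{sec:uniform} treats uniformly random ones, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Tree Space and a Model of Hybridization}\label{sec:bhv}

\subsection{Trees and Notation}

Trees are unrooted and have $n\ge4$ labelled leaves, the taxa. A \emph{split} is a partition of the taxa into two \emph{sides}, each with at least two elements. We often name a split by one of its sides. Its \emph{size} $|s|$ is the cardinality of its smaller side. A split \emph{separates} a set $B$ if both sides meet $B$. Two splits \emph{conflict} if each side of one meets each side of the other, and they are \emph{compatible} otherwise. A set of pairwise compatible splits has at most $n-3$ elements, with equality for binary trees.

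A point $x\in\TT$ is a nonnegative vector $(x_s)$, indexed by the splits, whose support $E(x)$ is pairwise compatible. The zero vector is the star tree $\star$. Norms and inner products are Euclidean. For a set $Z$ of splits, $x_Z$ is obtained by setting the coordinates outside $Z$ to zero, and $\one_Z$ is the indicator vector of $Z$. The taxa of a set $B$ are attached to a common vertex of $x$ if and only if no split of $x$ separates $B$.

The \emph{species tree} $T$ is a binary topology with split set $E(T)$. A \emph{branch} of $T$ is the set of taxa on one side of an edge, where pendant edges are allowed. We fix a vertex of $T$ whose three branches have at most $n/2$ taxa each. The branches pointing away from this vertex are the \emph{clades}. Each $s\in E(T)$ corresponds to one clade, which has $|s|$ taxa.

\subsection{Distances and Directional Derivatives}

The metric $d$ is the path metric obtained by gluing Euclidean orthants. By \citet{owenprovan},
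\begin{equation}\label{eq:dist}
d^2(x,y)=\|x-y\|^2+2h(x,y),\qquad h(x,y)=\sum_i\|x_{A_i}\|\,\|y_{B_i}\|.
\end{equation}
Here $(A_i)$ partitions the splits of $x$ that conflict with some split of $y$, and $(B_i)$ does the same for $y$. Both partitions are determined by the geodesic. Since $\TT$ is a Euclidean cone, $h$ is positively homogeneous in each argument.

\begin{lemma}\label{lem:h}
Let $x,y\in\TT$.
\begin{enumerate}
\item[(i)] With $A=\bigcup_iA_i$ and $B=\bigcup_iB_i$, we have $h(x,y)\le\|x_A\|\,\|y_B\|$.
\item[(ii)] Let $r_1,\dots,r_k\in E(y)$ be distinct, and let $Z_1,\dots,Z_k\subset E(x)$ be disjoint. If every split in $Z_j$ conflicts with $r_j$, then $h(x,y)\ge\sum_jy_{r_j}\|x_{Z_j}\|$.
\item[(iii)] Contracting splits of $y$ that are not in $E(x)$ does not increase $h(x,y)$.
\end{enumerate}
\end{lemma}

Let $S$ be a compatible set of splits. We say that $x\in\TT$ \emph{extends} $S$ if $E(x)$ is disjoint from $S$ and compatible with it. Let $y^S$ be $y$ with all splits that conflict with a member of $S$ contracted. For $Y\sim P$ put
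\[
\cost_S(x)=\EE\,h(x,Y^S),\qquad \gain(x)=\EE\langle x,Y\rangle,\qquad \nabla_S(x)=\cost_S(x)-\gain(x).
\]
The next statement is the first variation formula, combined with the decomposition of the tangent cone along and perpendicular to a stratum. It is taken from \citet[Theorems 2.15 and 3.7, Lemma 3.9]{lnh}; see also \citet{bardenle} and \citet{spm}. To translate the angles used there, note that $\|x\|\|y\|\cos\angle_\star(x,y)=\langle x,y\rangle-h(x,y)$.

\begin{proposition}\label{prop:deriv}
Let $P$ have finite second moment and let $E(z)=S$. If $x$ extends $S$, then $\lambda\mapsto F_P(z+\lambda x)$ has right derivative $\nabla_S(x)$ at $0$. If $z$ minimizes $F_P$ among trees with split set $S$, and $\nabla_S(x)\ge0$ for all $x$ extending $S$, then $z=\mu$.
\end{proposition}

By Lemma~\ref{lem:h}(iii),
\begin{equation}\label{eq:mono}
\nabla_{S'}(x)\le\nabla_S(x)\qquad\text{if $S\subset S'$ and $x$ extends $S'$.}
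\end{equation}
Let $\mu^S$ be the minimizer of $F_P$ on the closed orthant $\{x:E(x)\subset S\}$. We use the following two criteria to exclude and to include splits.

\begin{lemma}\label{lem:crit}
\begin{enumerate}
\item[(i)] If $\emptyset\ne Z\subset E(\mu)$, then $\nabla_{E(\mu)\setminus Z}(\mu_Z)<0$.
\item[(ii)] The set $S_0:=E(\mu^{E(T)})$ is contained in $E(\mu)$, and $\nabla_{S_0}(x)\ge0$ whenever $E(x)\subset E(T)\setminus S_0$.
\end{enumerate}
\end{lemma}

\begin{definition}
The \emph{split-by-split algorithm} starts with $S=\emptyset$. In each round it adds all splits $s$ such that $\one_{\{s\}}$ extends $S$ and $\nabla_S(\one_{\{s\}})<0$. When there are none, it returns $\Salg=S$.
\end{definition}

This is the population version of Algorithm 2 of \citet{lnh}. Their Theorem 3.1 gives $\Salg\subset E(\mu)$.

\subsection{Recent Hybridization}

\begin{definition}\label{def:model}
Let $0<p\le1$. Each taxon is a \emph{hybrid} with probability $p$, independently of the others. Each hybrid $a$ independently chooses a donor $\phi(a)$, uniformly among all $n$ taxa. For the other taxa, $\phi(a)=a$. Replace every leaf $b$ of $T$ by a uniformly random rooted binary tree on its \emph{family} $\phi^{-1}(b)$. Delete the parts of $T$ that no longer lead to a taxon, and suppress vertices of degree two. The result is the \emph{gene tree topology}.

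For $\Lambda\ge1$, let $\cH_\Lambda(T,p)$ be the set of all distributions on $\TT$ under which the topology has this law and all splits present have lengths in $[1,\Lambda]$.
\end{definition}

The gene tree is binary and agrees with $T$ on the non-hybrid taxa, so it arises from $T$ by at most one SPR move per hybrid. Each of its splits is $\phi^{-1}(A)$ for a branch $A$ of $T$, or has a side that is a clade of one of the family trees. The lengths may depend on the topology and on each other in any way. From now on $P\in\cH_\Lambda(T,p)$, $Y\sim P$, and $\mu$ is the mean of $P$.

The \emph{frequency} of a split $t$ is $f(t)=\PP\{t\in E(Y)\}$. Thus
\[
\sum_tx_tf(t)\le\gain(x)\le\Lambda\sum_tx_tf(t).
\]
For a set $A$ of taxa, say that a taxon \emph{crosses} $A$ if it lies in $A\,\triangle\,\phi^{-1}(A)$. The expected number of such taxa and the probability that there are none are
\[
\gamma(A)=2p|A|\Big(1-\frac{|A|}n\Big)\qquad\text{and}\qquad g(A)=\PP\{\phi^{-1}(A)=A\}.
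\]
Both are unchanged on passing to the complement, so they are defined for splits.

\begin{lemma}\label{lem:freq}
Let $p\le1/10$.
\begin{enumerate}
\item[(i)] For every $A$, we have $e^{-\gamma(A)/(1-p)}\le g(A)\le e^{-\gamma(A)}$.
\item[(ii)] If $A$ is a branch, $D\cap A=\emptyset$, and $A\cup D$ is a side of a split, then $f(A\cup D)\ge g(A)(p|A|/n)^{|D|}$.
\item[(iii)] For every split $t$, we have $f(t)\le e^{-\gamma(t)}\big(1_{\{t\in E(T)\}}+11p+16np^2\big)$.
\end{enumerate}
\end{lemma}

Our results hold for all members of $\cH_\Lambda(T,p)$ at once. This is what turns them into statements about stickiness.

\begin{lemma}\label{lem:sample}
Let $\hat\mu_m$ be the mean of the first $m$ terms of an i.i.d.\ sequence from $P\in\cH_\Lambda(T,p)$. Almost surely, for all large $m$, the tree $2\hat\mu_m$ is the mean of some member of $\cH_{4\Lambda}(T,p)$.
\end{lemma}

Hence any property of the topology of $\mu$ that holds throughout $\cH_{4\Lambda}(T,p)$ eventually holds for $\hat\mu_m$.

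\section{Thresholds for an Arbitrary Species Tree}\label{sec:all}

\subsection{Recovering the Species Topology}

\begin{definition}
At an interior vertex $v$ of $T$, let $n_1(v)\ge n_2(v)\ge n_3(v)$ be the sizes of the three branches. The \emph{imbalance} of $T$ is
\[
\Delta=\max_v\frac{n_2(v)}{n_3(v)}.
\]
The \emph{depth} of a taxon attached to $v$ is $n_2(v)$.
\end{definition}

\begin{theorem}\label{thm:balance}
Let $T$ be any species tree and $P\in\cH_\Lambda(T,p)$.
\begin{enumerate}
\item[(i)] If $p\Delta<(36\Lambda)^{-4}$, then $E(\mu)=E(T)$.
\item[(ii)] If $p\le1/10$ and $p\Delta\ge18\log(\Lambda n)$, then $E(\mu)\ne E(T)$.
\end{enumerate}
\end{theorem}

The constants have not been optimized. The logarithm in (ii) cannot be removed, see Remark~\ref{rem:log}.

\begin{example}
The completely balanced tree on $n=2^k$ taxa has $\Delta=1$. Its topology is therefore recovered at a small constant $p$, although its central split then has exponentially small frequency. For comparison, every species tree has a split of size at least $n/3$. By Lemma~\ref{lem:freq}(iii), majority-rule consensus misses this split whenever $10/n\le p\le1/10$.
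\end{example}

\subsection{Loss of Resolution and Collapse to the Star Tree}

Theorem~\ref{thm:balance}(ii) leaves open whether the mean is unresolved or has a wrong binary topology. If $T$ has a few deep taxa, it is unresolved.

\begin{theorem}\label{thm:hub}
Let $P\in\cH_\Lambda(T,p)$, and let $B$ be a set of at least $8\Lambda$ taxa, each of depth at least $14\log(\Lambda n)/p$. Then all taxa of $B$ are attached to a common vertex of $\mu$.
\end{theorem}

The trees with this property form a closed set of codimension $|B|-2$. If the hypotheses hold with $4\Lambda$ in place of $\Lambda$, then by Lemma~\ref{lem:sample} the sample means eventually lie in this set. That is, $P$ is sample sticky in the sense of \citet{flavors}.

\begin{corollary}\label{cor:yule}
Fix $\Lambda$, let $T$ be a Yule tree with its root suppressed, and let $p=p(n)$. With probability tending to one, the following hold for all $P\in\cH_\Lambda(T,p)$. If $np/\sqrt n\to0$, then $E(\mu)=E(T)$. If $np/(\sqrt n\log n)\to\infty$, then $\mu$ is unresolved and $P$ is sample sticky to a set of unresolved trees.
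\end{corollary}

Complete collapse can take far more hybridization than the first loss of resolution.

\begin{theorem}\label{thm:star}
Let $T$ be any species tree and $P\in\cH_\Lambda(T,p)$.
\begin{enumerate}
\item[(i)] We have $|E(T)\setminus E(\mu)|\le(1+\Lambda)\sum_{s\in E(T)}\min\{1,2p|s|\}$. For completely balanced, Yule and uniformly random trees, this sum has expectation $O(n\sqrt p)$.
\item[(ii)] If $(1-p)^2+2/(np)<1/(1+\Lambda)$, then $\mu=\star$, and all directional derivatives of $F_P$ at $\star$ are positive.
\end{enumerate}
\end{theorem}

For these three kinds of tree, the mean therefore keeps all but $o(n)$ species splits with high probability whenever $p\to0$. With unit edge lengths, it is the star tree for $p\ge0.3$ and large $n$.

\section{A Sharp Threshold for Uniformly Random Species Trees}\label{sec:uniform}

In this section $T$ is uniform among the $(2n-5)!!$ binary topologies. It is drawn once and shared by all genes. Put
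\[
u_T=\frac1n\max_{s\in E(T)}|s|\in\Big[\frac13,\frac12\Big],\qquad
k_T=\frac{3\log n}{8u_T(1-u_T)}\in\Big[\frac32\log n,\ \frac{27}{16}\log n\Big].
\]

\begin{theorem}\label{thm:sharp}
Fix $\Lambda\ge1$ and $\epsilon>0$. With probability tending to one, $T$ has the following properties for all $p\in(0,1]$ and all $P\in\cH_\Lambda(T,p)$.
\begin{enumerate}
\item[(i)] If $np\le(1-\epsilon)k_T$, then $E(\mu)=E(T)$.
\item[(ii)] If $np\ge(1+\epsilon)k_T$, then at least $\sqrt n/\log^2n$ taxa are attached to a common vertex of $\mu$. Almost surely, the same taxa are attached to a common vertex of $\hat\mu_m$ for all large $m$.
\item[(iii)] If $np\le(\frac23-\epsilon)k_T$, then $\Salg=E(T)$. If $np\ge(\frac23+\epsilon)k_T$, then $\Salg\ne E(T)$.
\end{enumerate}
\end{theorem}

Behind these thresholds is a rule for individual splits. Let $E_\beta=\{s\in E(T):f(s)\ge n^{-\beta}\}$.

\begin{theorem}\label{thm:rule}
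Fix $\Lambda\ge1$, $\epsilon>0$ and $c>0$, and let $np=c\log n$. With probability tending to one, all $P\in\cH_\Lambda(T,p)$ satisfy
\[
\big|(E(\mu)\cap E(T))\,\triangle\,E_{3/4}\big|\le\epsilon\sqrt n
\qquad\text{and}\qquad
\big|(\Salg\cap E(T))\,\triangle\,E_{1/2}\big|\le\epsilon\sqrt n .
\]
If $c<2$, then in addition $E(\mu)\subset E(T)$.
\end{theorem}

The natural scale here is $\sqrt n$. For $0<\beta<\beta'\le c/2$, the expected cardinality of $E_{\beta'}\setminus E_\beta$ is of that order, by Lemma~\ref{lem:freq} and \eqref{eq:count} below. The range $c<2$ contains all possible values of $k_T/\log n$. So at the threshold the mean loses correct splits without acquiring false ones.

\begin{remark}
The exponents can be understood informally. Once the small clades are in place, there remain paths of about $\sqrt n$ central edges, with about $\sqrt n$ single taxa attached to them. Most gene trees then exert no pull at all on these edges, because their own central splits conflict with the small clades. A relevant conflict occurs when one of the attached taxa moves into a sizeable clade at the end of the path, which has probability about $n^{-1/2}$. A single split must be more frequent than this. But the same event opposes many splits of the path together, and its cost is only the Euclidean norm of their lengths. For $\sqrt n$ splits of frequency $f$, the gain is $n^{1/2}f$ and the cost is $n^{1/4}n^{-1/2}$. These balance at $f=n^{-3/4}$.
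\end{remark}

\begin{remark}\label{rem:log}
With high probability $T$ has a taxon of depth at least $n/4$, by Lemma~\ref{lem:tree}(ii), so $\Delta\ge n/4$. Theorem~\ref{thm:sharp}(i) thus shows that the species topology can be recovered with $p\Delta$ of order $\log n$.
\end{remark}

\section{Discussion}\label{sec:disc}

Within our model, hybridization does produce unresolved and sticky means, as \citet{lnh} suggested. For uniformly random species trees a logarithmic number of events per gene is enough, whereas completely balanced trees withstand a linear number. An unresolved mean therefore says little about the amount of hybridization unless the shape of the species tree is taken into account. For the three kinds of tree considered, a star tree says much more, since it requires a positive fraction of the taxa to be affected at a typical gene.

The results also bear on computation. Between $\frac23k_T$ and $k_T$, the split-by-split algorithm ends at an unresolved tree although the mean is binary. A search over directions with many splits, like the one \citet{lnh} run after their algorithm, is then necessary.

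The model moves single taxa to uniformly chosen donors and has bounded edge lengths. Transfers of ancestral lineages, a preference for nearby donors and incomplete lineage sorting are not covered, and they may change the exponents. Our statements concern population means and eventual sample behaviour, and the sharp ones are asymptotic in $n$. They do not provide a numerical estimate for a data set as small as the 19 taxa of the baboon study. Finally, we have not determined whether the mean in Theorem~\ref{thm:rule} can contain false splits when $c\ge2$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the Lemmas in Section~\ref{sec:bhv}}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Assertion (i) is the Cauchy-Schwarz inequality. For the other two, note that a map on $\TT$ is 1-Lipschitz if it is so on each closed orthant.

For (ii), assume that all $Z_j$ are nonempty. Map $z\in\TT$ to the Euclidean vector consisting of the numbers $\|z_{Z_j}\|-z_{r_j}$ and the coordinates of $z$ not involved in them. On each orthant one of $z_{Z_j}$ and $z_{r_j}$ vanishes identically, so this map is 1-Lipschitz. The images of $x$ and $y$ have squared distance $\|x-y\|^2+2\sum_jy_{r_j}\|x_{Z_j}\|$. Now compare with \eqref{eq:dist}.

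For (iii), let $Z$ be the set of contracted splits. The map $z\mapsto(z-z_Z,z_Z)\in\TT\times\mathbb R^Z$ is 1-Lipschitz. Hence $d^2(x,y)\ge d^2(x,y-y_Z)+\|y_Z\|^2$, which gives $h(x,y)\ge h(x,y-y_Z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Call $S$ \emph{stable} if $E(\mu^S)=S$. The split set of any orthant minimizer is stable, and so is $E(\mu)$. Let $S$ be stable, $z=\mu^S$ and $\emptyset\ne Z\subset S$. By convexity and uniqueness of the minimizer,
\begin{equation}\label{eq:stable}
\nabla_{S\setminus Z}(z_Z)\le F_P(z)-F_P(z-z_Z)<0 .
\end{equation}
This gives (i). The inequality in (ii) holds by minimality of $\mu^{E(T)}$.

For the inclusion, let $S$ be a maximal stable set containing $S_0$, and suppose that $z=\mu^S\ne\mu$. By Proposition~\ref{prop:deriv}, some $x$ extending $S$ has $\nabla_S(x)<0$. Then $S'=E(\mu^{S\cup E(x)})$ is stable and not contained in $S$. If $Z=S\setminus S'$ were nonempty, \eqref{eq:mono} and \eqref{eq:stable} would give $\nabla_{S'}(z_Z)\le\nabla_{S\cap S'}(z_Z)<0$. This contradicts the minimality of $\mu^{S\cup E(x)}$. So $S'\supsetneq S$, contrary to the choice of $S$. Hence $\mu=\mu^S$ and $S_0\subset E(\mu)$.
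\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
The taxa cross $A$ independently. Those in $A$ do so with probability $p(1-|A|/n)$, and the others with probability $p|A|/n$. These probabilities are at most $p$ and sum to $\gamma(A)$. This gives (i). Assertion (ii) follows from $f(A\cup D)\ge\PP\{\phi^{-1}(A)=A\cup D\}$.

For (iii), let $A$ be a side of $t$, let $A'$ be a branch, and put $k=|A\triangle A'|$. Since $|\gamma(A)-\gamma(A')|\le2pk$ and $e^{3p}\le2$,
\begin{equation}\label{eq:move}
\PP\{\phi^{-1}(A')=A\}\le(pe^p)^ke^{-\gamma(A')}\le(2p)^k\min\{e^{-\gamma(A')},e^{-\gamma(A)}\}.
\end{equation}
There are fewer than $4n$ branches. At most four have $k=1$: two sets $A\cup\{a\}$ and $A\cup\{a'\}$ can both be branches only if the complement of $A$ is $\{a,a'\}$, and the same argument applies to complements. The sum of $(2p)^k$ over all branches is therefore at most $1_{\{t\in E(T)\}}+8p+16np^2$.

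Finally, a side with $j\ge2$ taxa lies within one family with probability at most
\[
(j+1)(p/n)^{j-1}\le5(p/n)e^{-2pj}\le5(p/n)e^{-\gamma(t)} .
\]
The two sides together contribute at most $3pe^{-\gamma(t)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
There are finitely many topologies. So eventually each topology $\tau$ of probability $\pi(\tau)>0$ has an empirical frequency $\hat\pi(\tau)\in[\pi(\tau)/2,2\pi(\tau)]$. Define $P'$ by drawing $\tau$ from $\pi$, choosing uniformly one of the sampled trees with topology $\tau$, and multiplying its lengths by $2\hat\pi(\tau)/\pi(\tau)\in[1,4]$. Then $P'\in\cH_{4\Lambda}(T,p)$.

Let $I(x)$ be the sample average of $h(x,y)-\langle x,y\rangle$. Up to additive constants, the sample Fr\'echet function is $\frac12\|x\|^2+I(x)$. By homogeneity, $F_{P'}(2x)$ is four times this expression.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:balance}}

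We begin with a counting lemma, which is also used for uniformly random trees. Let $U\subset E(T)$ be a nonempty connected set of edges. Contracting $U$ produces a vertex with $|U|+3$ branches, the \emph{blocks} of $U$. A \emph{rival} is a split outside $E(T)$ each of whose sides is a union of at least two blocks.

A split that is compatible with $E(T)\setminus U$ either has a side within a block or divides no block. In the first case it is compatible with $U$. Hence every split that is compatible with the blocks and conflicts with a member of $U$ is a rival.

Let $R$ be the number of rivals in $E(Y)$, and let $N$ be the number of blocks that consist of hybrids only. For a clade $A\in U$, let $\cE_A$ be the event that $\phi^{-1}(A)$ is a union of blocks and differs from $A$.

\begin{lemma}\label{lem:rivals}
Every rival in $E(Y)$ either equals $\phi^{-1}(A)$ for some $A\in U$, or has a side contained in $\phi^{-1}(C)$ for some block $C$. Moreover $R\le N+\sum_{A\in U}1_{\cE_A}$, and $R=0$ if $N=0$.
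\end{lemma}

\begin{proof}
Every edge of $T$ outside $U$ has a side within a block, and every family lies in some $\phi^{-1}(C)$. This gives the first claim. A rival of the first kind requires $\cE_A$. Then some block crosses $A$ entirely, so $N>0$.

The sets $\phi^{-1}(C)$ are disjoint. If $\phi^{-1}(C)$ contains $r$ blocks other than $C$, these consist of hybrids. At most $r$ compatible splits have a side that is a union of two or more of $r+1$ given blocks. So there are at most $N$ rivals of the second kind.
\end{proof}

\noindent\textbf{Assertion (i).} Suppose that $S_0\ne E(T)$, and let $U$ be a connected component of $E(T)\setminus S_0$. Its blocks are single taxa or sides of splits in $S_0$. Put
\[
q=\sum_{\text{blocks }D}(2p)^{|D|},\qquad \psi(A)=\min\{1,(p|A|)^{-1/2}\}.
\]
We claim that every clade $A\in U$ satisfies
\begin{equation}\label{eq:EA}
\PP(\cE_A)\le8\psi(A)\Big(\sum_{\text{blocks }D\subset A}(2p)^{|D|}+\frac{|A|}nq\Big).
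\end{equation}

Suppose first that more than half of the taxa of $A$ are singleton blocks. Then the right side is at least $8p|A|\psi(A)$, while $\PP(\cE_A)\le\min\{1,2p|A|\}$. So \eqref{eq:EA} holds.

Otherwise at least half of the taxa of $A$ lie in larger blocks. On $\cE_A$ some block $D$ crosses entirely, and every other block crosses entirely or not at all. A taxon of $A$ crosses with a probability $\alpha\in[p/2,p]$. A block $C\subset A$ with $|C|\ge2$ thus crosses entirely or not at all with probability
\[
\alpha^{|C|}+(1-\alpha)^{|C|}\le\big(\alpha^2+(1-\alpha)^2\big)^{|C|/2}\le e^{-p|C|/4}.
\]
The block $D$ crosses with probability at most $(2p)^{|D|}e^{-p|D|/4}$ if $D\subset A$, and at most $(2p)^{|D|}|A|/n$ otherwise. Summing over $D$ gives \eqref{eq:EA} with the factor $e^{-p|A|/8}$, which is at most $8\psi(A)$. This proves the claim.

Next consider the clades that contain a fixed taxon $a$. Their sizes increase by a factor of at least $1+1/\Delta$ at each step, and at most $\Delta$ of them have size at most $\Delta$. Therefore
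\[
\sum_{A\ni a}\psi(A)\le\Delta+(p\Delta)^{-1/2}\sum_{j\ge0}(1+1/\Delta)^{-j/2}\le\Delta+4\Delta(p\Delta)^{-1/2}\le\frac{5\sqrt{p\Delta}}p=:\Psi .
\]
Summed over $A\in U$, each of the two terms on the right of \eqref{eq:EA} gives at most $8q\Psi$. Since $\EE N\le q$, Lemma~\ref{lem:rivals} yields
\[
\EE R\le q(1+16\Psi)\le81\sqrt{p\Delta}\,q/p .
\]

Define $x$ by $x_s=g(s)$ for $s\in U$, so that $\gain(x)\ge\|x\|^2$. A block $D$ is attached to an endpoint $v$ of some $s\in U$, and $|s|\le n_2(v)+n_3(v)\le2\Delta|D|$. By Lemma~\ref{lem:freq}(i),
\[
g(s)^2\ge e^{-8p|s|}\ge e^{-16p\Delta|D|}\ge2^{-|D|}.
\]
Each $s$ serves at most four blocks, so $\|x\|^2\ge\frac14\sum_D2^{-|D|}\ge q/(16p)$. Lemma~\ref{lem:h}(i) now gives
\[
\cost_{S_0}(x)\le\Lambda\|x\|\sqrt{\EE R}\le36\Lambda(p\Delta)^{1/4}\|x\|^2<\gain(x).
\]
This contradicts Lemma~\ref{lem:crit}(ii). So $E(T)=S_0\subset E(\mu)$, and equality holds because $T$ is binary.

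\medskip\noindent\textbf{Assertion (ii).} At a vertex attaining $\Delta$, let $A$ and $D$ be the second largest and the smallest branch. Then $2\le|A|=\Delta|D|\le n/2$, so
\[
\gamma(A)\ge p\Delta|D|\ge18|D|\log(\Lambda n).
\]
The branch $A$ is the union of two smaller branches. Let $C$ be the smaller of them, so that $\gamma(C)\le\frac34\gamma(A)$. The split $t=C\cup D$ conflicts with $s=A$ and with no other split of $T$. The hypothesis implies $p\ge1/n$, so Lemma~\ref{lem:freq} gives
\[
f(t)\ge e^{-5\gamma(A)/6}n^{-2|D|}\qquad\text{and}\qquad f(s)\le ne^{-\gamma(A)} .
\]
Hence $f(t)\ge\Lambda f(s)$, and $\nabla_{E(T)\setminus\{s\}}(\one_{\{s\}})\ge f(t)-\Lambda f(s)\ge0$. By Lemma~\ref{lem:crit}(i), $E(\mu)\ne E(T)$. \qed

\subsection{Proof of Theorem~\ref{thm:hub}}

We have to exclude all splits that separate $B$, including those outside $E(T)$. For this we use a symmetry of the model. Let $f^\circ(t)$ be the probability that $t$ arises in $Y$ from a clade of a family tree (the whole family included), or as $\phi^{-1}(s)$ for some $s\in E(T)$ that does not separate $B$. Then
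\[
f(t)\le f^\circ(t)+f^\times(t),\qquad f^\times(t):=\sum_{s\in E(T)\text{ separating }B}\PP\{\phi^{-1}(s)=t\}.
\]
A permutation $\pi$ of $B$ fixes every split that does not separate $B$, and $\pi\phi\pi^{-1}$ has the same law as $\phi$. Hence $f^\circ(\pi t)=f^\circ(t)$.

We also need a simple fact. If $A$ is a side of a split and $b\in A$, then
\begin{equation}\label{eq:swap}
\text{$A$ and the sets $(A\setminus\{b\})\cup\{b'\}$, $b'\notin A$, define pairwise conflicting splits.}
\end{equation}
Indeed, any two of these sets intersect, neither contains the other, and their union has $|A|+1<n$ elements.

\begin{lemma}\label{lem:orbit}
Let $|B|\ge8$. Suppose that no split of $S$ separates $B$, and that $x$ extends $S$. Then
\[
\cost_S(x)\ge\frac{|B|}4\sum_{t\text{ separating }B}x_tf^\circ(t).
\]
\end{lemma}

\begin{proof}
For each $t\in E(x)$ that separates $B$, choose a side $A$ with $|A\cap B|\le|B|/2$ and a taxon $b\in A\cap B$. Call the splits $(A\setminus\{b\})\cup\{b'\}$, $b'\in B\setminus A$, the \emph{partners} of $t$. They are images of $t$ under transpositions of $B$. So they are compatible with $S$ and have frequency at least $f^\circ(t)$. By \eqref{eq:swap}, they conflict with $t$, and $Y$ contains at most one of them. It contains one with probability at least $|B|f^\circ(t)/2$.

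A split $r$ is a partner of at most two splits of $x$. To see this, let $A'$ be the smaller side of $r$. Each such split of $x$ has a side obtained from $A'$ by exchanging one taxon. Two of these sides have equal size and do not cover all taxa, so by compatibility they are disjoint. This forces $|A'|=2$. As each of them meets $A'$, there are at most two.

Now match each $r\in E(Y)$ with the longest split of $x$ of which it is a partner, if there is one. By Lemma~\ref{lem:h}(ii), $h(x,Y^S)$ is at least half the sum of $x_t$ over those $t$ that have a partner in $Y$. Taking expectations proves the lemma.
\end{proof}

To prove the theorem, suppose that the set $Z$ of splits of $\mu$ separating $B$ is nonempty. Put $x=\mu_Z$ and $S=E(\mu)\setminus Z$.

The longest split of $x$ separates two taxa $b,b'\in B$. It thus conflicts with the split $\{b,b'\}$, which is compatible with $S$. The depth condition implies $p\ge2/n$, so
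\[
f(\{b,b'\})\ge\PP\{\phi^{-1}(b)=\{b,b'\}\}\ge(p/n)^2(1-p/n)^{n-2}\ge n^{-4}.
\]
Hence $\cost_S(x)\ge n^{-4}\|x\|_\infty$.

A split $s\in E(T)$ that separates $B$ has size at least $14\log(\Lambda n)/p$. Let $A$ be its smaller side. Prescribing $\phi^{-1}(A)$ prescribes, for each taxon outside $A$, whether it crosses. So each value of $\phi^{-1}(A)$ has probability at most
\[
(1-p|A|/n)^{n-|A|}\le e^{-p|A|/2}\le(\Lambda n)^{-7}.
\]
It follows that $f^\times(t)\le2n(\Lambda n)^{-7}$ for every $t$. Together with Lemma~\ref{lem:orbit}, this gives
\[
\gain(x)\le\frac{4\Lambda}{|B|}\cost_S(x)+2n^{-5}\|x\|_\infty\le\cost_S(x),
\]
contradicting Lemma~\ref{lem:crit}(i). \qed

\subsection{Proof of Corollary~\ref{cor:yule}}

In this proof, clades refer to the root of the Yule tree. A clade with $j$ taxa divides into two parts, of sizes $i$ and $j-i$ with $i$ uniform on $\{1,\dots,j-1\}$, which carry independent Yule trees. The expected number of clades with $j<n$ taxa is $2n/(j(j+1))$ \citep{aldous,steel}.

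Let $z\ge2$. Suppose that $n_2(v)/n_3(v)>z$ at the top vertex $v$ of a clade with $j<n$ taxa. Then either $n-j<n/z$, or the smaller part of the clade has fewer than $j/z$ taxa. The second event requires $j>z$ and has conditional probability at most $4/z$. Hence
\[
\PP\{\Delta>z\}\le8/z+8n/z^2 .
\]
If $p\sqrt n\to0$, then $p\Delta\to0$ in probability, and Theorem~\ref{thm:balance}(i) applies.

In the second case, $M=\lceil14\log(4\Lambda n)/p\rceil$ is $o(\sqrt n)$. Fix an integer $K>2$, and partition the taxa into the maximal clades of size at most $KM$. Along the path from the root to a random taxon, the clade size moves from $j$ to $i<j$ with probability proportional to $i$. The part containing this taxon therefore has size at most $M$ with probability at most $1/K$.

By Markov's inequality, with probability at least $1-2/K$ there are at least $n/(2KM)$ parts of size greater than $M$. Given the partition, each of these independently has a single taxon attached to its top vertex with probability at least $2/(KM)$. Such a taxon has depth at least $M$. Since $n/M^2\to\infty$ and $K$ is arbitrary, the number of taxa of depth at least $M$ tends to infinity in probability. Apply Theorem~\ref{thm:hub} with $4\Lambda$, and Lemma~\ref{lem:sample}. \qed

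\subsection{Proof of Theorem~\ref{thm:star}}

\textbf{Assertion (i).} Let $U=E(T)\setminus S_0$ and $\rho=|E(T)\setminus E(Y)|=|E(Y)\setminus E(T)|$. Then $\gain(\one_U)\ge|U|-\EE\rho$, and $\cost_{S_0}(\one_U)\le\Lambda\EE\rho$ by Lemma~\ref{lem:h}(i). Lemma~\ref{lem:crit}(ii) gives $|U|\le(1+\Lambda)\EE\rho$. The bound follows, since $1-f(s)\le\min\{1,\gamma(s)\}$.

For a uniformly random tree, the expected number of splits of size $j<n/2$ is
\begin{equation}\label{eq:count}
\binom nj\frac{(2j-3)!!\,(2n-2j-3)!!}{(2n-5)!!}\asymp nj^{-3/2},
\end{equation}
and it is half of this expression for $j=n/2$. So the expected number of splits of size at least $j$ is $O(nj^{-1/2})$. For Yule and completely balanced trees this number is $O(n/j)$. Summation by parts gives the bound $O(n\sqrt p)$ in all three cases.

\medskip\noindent\textbf{Assertion (ii).} Let $A$ be the smaller side of a split $t$, and condition on the set $M$ of hybrids. The conditional law of the topology is invariant under permutations of $M$. If $M$ meets $A$, then \eqref{eq:swap} shows that $t$ has conditional probability at most $1/(1+|M\setminus A|)$. Since $|M\setminus A|$ is binomial with at least $n/2$ trials,
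\[
f(t)\le(1-p)^2+\frac2{np}<\frac1{1+\Lambda}.
\]

Now let $x\ne\star$ and $Z\subset E(x)\setminus E(Y)$. Together with the splits of $Y$ compatible with all of it, $Z$ forms a compatible set. This set has at most $n-3=|E(Y)|$ elements, so at least $|Z|$ splits of $Y$ conflict with a member of $Z$. By Hall's theorem, the splits in $E(x)\setminus E(Y)$ can be matched to distinct conflicting splits of $Y$. Lemma~\ref{lem:h}(ii) then gives
\[
\nabla_\emptyset(x)\ge\sum_tx_t\big(1-f(t)-\Lambda f(t)\big)>0,
\]
and $\mu=\star$ by Proposition~\ref{prop:deriv}. \qed

\subsection{Proof of Theorems~\ref{thm:sharp} and~\ref{thm:rule}}

We first establish the required properties of the random tree. Three deterministic propositions then treat the presence of species splits, their absence, and the absence of false splits.

\begin{definition}
A \emph{corridor} is a path $U$ of interior edges of $T$ with two properties. First, at least $\sqrt n/\log^2n$ taxa are attached directly to inner vertices of $U$. Second, at each end vertex of $U$ there is a branch, pointing away from $U$, whose size lies between $n/\log^3n$ and $n/\log n$.
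\end{definition}

\begin{lemma}\label{lem:tree}
Let $T$ be uniformly random, and fix $\delta,\epsilon>0$. The following hold with probability tending to one.
\begin{enumerate}
\item[(i)] Every path in $T$ has at most $H:=\sqrt n\log n$ edges.
\item[(ii)] There is a corridor all of whose splits have size at least $u_Tn-3n/\log n$.
\item[(iii)] With at most $\epsilon\sqrt n$ exceptions, each $s\in E(T)$ with $|s|\ge\delta n$ lies on a corridor all of whose splits have size at least $|s|-n/\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
A uniform binary tree has expected height $O(\sqrt n)$ \citep{fo}. This gives (i).

Consider a uniform rooted binary tree with $m$ taxa. By the same counting as in \eqref{eq:count}, the smaller subtree at its root has $i\le m/2$ taxa with probability of order $i^{-3/2}$. It has one taxon with probability at least $1/2$. Given their sets of taxa, the two subtrees are independent and uniform.

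Let $\delta n\le m\le n$. Descend from the root, always into the larger subtree, and let $i_1,i_2,\dots$ be the sizes of the subtrees left behind. Put $K=n/\log^3n$, and let $\tau$ be the first $j$ with $i_j\ge K$. We claim that with probability $1-o(1)$, uniformly in $m$, this index exists and
\begin{equation}\label{eq:descent}
i_\tau\le\frac n{\log n},\qquad\sum_{j<\tau}i_j\le\frac n{\log n},\qquad|\{j<\tau:i_j=1\}|\ge\frac{\sqrt n}{\log^2n}.
\end{equation}
Stop at the first step $\sigma$ at which $i_\sigma\ge K$ or $i_1+\dots+i_\sigma>n/\log n$. Until then the current subtree has at least $\delta n/2$ taxa. So, conditionally on the past,
\[
\PP\{i_j\ge K\}\asymp K^{-1/2},\qquad\PP\{i_j>n/\log n\}=O(K^{-1/2}/\log n),\qquad\EE[i_j;\,i_j<K]=O(K^{1/2}).
\]
Hence $\EE\sigma=O(K^{1/2})$. The terms $i_j<K$ with $j\le\sigma$ have expected sum $O(K)=o(n/\log n)$, so $\sigma=\tau$ with probability $1-o(1)$. Moreover $\PP\{i_\sigma>n/\log n\}=O(1/\log n)$. The probability that $\sigma=\tau\le J:=\lceil3\sqrt n/\log^2n\rceil$ is $O(\log^{-1/2}n)$. By comparison with a binomial variable, at least a third of the first $J$ steps have $i_j=1$ with probability $1-o(1)$. This proves the claim.

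For (iii), condition on the presence of a given split of size at least $\delta n$. Its sides carry independent uniform rooted trees. If \eqref{eq:descent} holds for both, the two descents and the split itself form the required corridor. By \eqref{eq:count}, the expected number of exceptions is $o(\sqrt n)$.

For (ii), let $A$ be the smaller side of a split of maximal size, with ties broken lexicographically. This choice does not depend on the tree inside $A$, which is therefore uniform given $A$. Apply the claim to it, and then again to the larger subtree at step $\tau$. The path between the two stopping vertices is the required corridor.
\end{proof}

In the next three propositions, $\Lambda$, $c_0\ge1$ and $\epsilon\in(0,1/4)$ are fixed, $T$ satisfies Lemma~\ref{lem:tree}(i), $np\le c_0\log n$, and $n$ is large. All error terms are uniform in $T$, $p$ and $P$. By Lemma~\ref{lem:freq},
\begin{equation}\label{eq:asym}
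f(s),\ g(s)=(1+o(1))e^{-\gamma(s)}\quad\text{for }s\in E(T),\qquad f(t)\le n^{-1+o(1)}\quad\text{for }t\notin E(T).
\end{equation}
Each taxon lies in at most $H$ clades, so at most $Hn/M$ clades have $M$ or more taxa. In particular,
\begin{equation}\label{eq:few}
|\{s\in E(T):\gamma(s)\ge\tfrac13\log n\}|\le6c_0H=n^{1/2+o(1)}.
\end{equation}

\begin{proposition}\label{prop:present}
\begin{enumerate}
\item[(i)] Every $s\in E(T)$ with $\gamma(s)\le(\frac12-\epsilon)\log n$ lies in $S_0$ and in $\Salg$.
\item[(ii)] The set $E(T)\setminus S_0$ has at most $n^{1/2+o(1)}$ elements. At most a fraction $n^{-\epsilon}$ of them satisfy $\gamma(s)\le(\frac34-\epsilon)\log n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $A$ be the clade of $s$, let $M=|A|$, and let $S$ be the set of splits of $T$ of size less than $M$. We show that $\nabla_S(\one_{\{s\}})<0$. The assertion then follows by induction on $M$. Indeed, $S$ is contained in $S_0$ and in $\Salg$ by the induction hypothesis. By \eqref{eq:mono} and Lemma~\ref{lem:crit}(ii) we get $s\in S_0\subset E(\mu)$. Thus $s$ is compatible with $\Salg$, and by \eqref{eq:mono} the algorithm cannot stop without it.

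The set $E(T)\setminus S$ is connected and has at most $Hn/M+3$ blocks. Two of them are the maximal proper subclades $A_1,A_2$ of $A$. Let $W$ be the number of splits of $Y^S$ that conflict with $s$. Each of these is a rival with $A_1$ and $A_2$ on different sides.

With probability at most $2p$, one of $A_1,A_2$ consists of hybrids only. In that case we use $W\le n$. Otherwise choose non-hybrids $a_i\in A_i$. A split of $Y$ that separates $a_1$ from $a_2$ comes from an edge of $T$ between them, or from the family of one of them. Either way, for some $i$, its side containing $A_i$ lies in $\phi^{-1}(A_i)$. For fixed $i$, the sides counted by $W$ are nested, and each contains a block besides $A_i$. So $W$ is at most the number of blocks $D$ outside $A$ with $\phi(D)\subset A$. This number has expectation at most $(Hn/M+3)pM/n\le(H+3)p$. Using $\sqrt W\le W$ in this case, we obtain
\[
\cost_S(\one_{\{s\}})\le\Lambda\,\EE\sqrt W\le\Lambda\big(2p\sqrt n+(H+3)p\big)\le n^{-1/2+o(1)}.
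\]
By \eqref{eq:asym} the gain is at least $n^{-1/2+\epsilon-o(1)}$, as required.

(ii) The first claim follows from (i) with $\epsilon=1/6$ and from \eqref{eq:few}. For the second, let $U$ be a connected component of $E(T)\setminus S_0$, with $\ell$ edges. Let $X$ be the set of $s\in U$ with $\gamma(s)\le(\frac34-\epsilon)\log n$, and put $G=\sum_{s\in X}g(s)$. The remaining splits of $U$ satisfy $\sum g(s)\le\ell n^{-3/4+\epsilon}\le1$.

Summing over the nonempty sets of blocks that might cross, we get
\[
\PP(\cE_A)\le g(A)\big((1+2p)^{\ell+3}-1\big)=O(\ell p)\,g(A).
\]
Also $\EE N\le(\ell+3)p$. Lemma~\ref{lem:rivals} thus gives $\PP\{R>0\}=O(\ell p)$ and $\EE R=O(\ell p)(1+G)$. By Lemma~\ref{lem:crit}(ii), Lemma~\ref{lem:h}(i) and the Cauchy-Schwarz inequality,
\[
G\le\gain(\one_X)\le\cost_{S_0}(\one_X)\le\Lambda\sqrt{|X|}\sqrt{\PP\{R>0\}\,\EE R}=O\big(\sqrt{|X|}\,\ell p\big)\sqrt{1+G}.
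\]
Since $\sqrt{|X|}\,\ell p\le n^{-1/4+o(1)}$, it follows that $G=O(\sqrt{|X|}\,\ell p)$. On the other hand, $G\ge|X|n^{-3/4+\epsilon-o(1)}$. Hence
\[
|X|\le\ell^2p^2n^{3/2-2\epsilon+o(1)}\le\ell n^{-2\epsilon+o(1)}\le\ell n^{-\epsilon}.
\]
Summing over the components completes the proof.
\end{proof}

\begin{proposition}\label{prop:absent}
Suppose also that $np\ge1$. Let $U$ be a corridor, and let $B$ be the set of taxa attached to its inner vertices.
\begin{enumerate}
\item[(i)] If $\gamma\ge(\frac34+\epsilon)\log n$ on $U$, then $E(\mu)\cap U=\emptyset$ and no split of $\mu$ separates $B$.
\item[(ii)] If $\gamma\ge(\frac12+\epsilon)\log n$ on $U$, then $\Salg\cap U=\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $C_1,C_2$ be the end branches of the corridor. Since $\gamma(C_i)\le2c_0$, both are splits of $\mu$ by Proposition~\ref{prop:present}(i). Call a split of $\mu$ \emph{transversal} if it separates $C_1\cup C_2\cup B$ and has no side within $C_1$ or $C_2$. Each $C_i$ then lies strictly within one of its sides. All splits of $\mu$ that belong to $U$ or separate $B$ are transversal. Conversely, transversal splits in $E(T)$ belong to $U$.

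Suppose that $\gamma\ge\beta\log n$ on $U$, where $\beta\le1$. Let $S\subset E(\mu)$ contain no transversal split, and let $x$ be supported on $k\ge1$ transversal splits. We claim that $\cost_S(x)>0$ and
\begin{equation}\label{eq:ratio}
\gain(x)\le\big(\sqrt k\,n^{1/2-\beta+o(1)}+o(1)\big)\cost_S(x).
\end{equation}

Consider the $2|B|$ splits $r=C_i\cup\{b\}$ with $i\in\{1,2\}$ and $b\in B$. They are compatible with $S$, and $f(r)\ge n^{-1-o(1)}$ by Lemma~\ref{lem:freq}(ii). Those with the same $i$ conflict with each other, so $Y$ contains at most two of them. Let $Z(r)$ be the set of splits of $x$ that conflict with $r$. By Lemma~\ref{lem:h}(ii),
\begin{equation}\label{eq:costlow}
\cost_S(x)\ge\frac12\sum_rf(r)\|x_{Z(r)}\|\ge n^{-1-o(1)}\sum_r\|x_{Z(r)}\|.
\end{equation}
A transversal split conflicts with $C_i\cup\{b\}$ whenever it has $C_i$ and $b$ on different sides. This happens for at least one pair $(i,b)$, so $\cost_S(x)\ge n^{-1-o(1)}\|x\|_\infty$.

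Write $x=x'+x''$, where $x'$ carries the splits that conflict with at least $|B|$ of the splits $r$. If $x'\ne0$, then
\[
\sum_r\|x'_{Z(r)}\|\ge\frac1{\|x'\|}\sum_r\|x'_{Z(r)}\|^2\ge|B|\,\|x'\|.
\]
So \eqref{eq:costlow} gives $\|x'\|\le n^{1/2+o(1)}\cost_S(x)$. By \eqref{eq:asym}, every transversal split has frequency at most $n^{-\beta+o(1)}$. Hence $\gain(x')\le\sqrt k\,n^{-\beta+o(1)}\|x'\|$, which accounts for the first term in \eqref{eq:ratio}.

Each split $t$ of $x''$ separates $B$ and has $C_1$ and $C_2$ on the same side. A split $s$ of $T$ that separates $B$ has them on different sides. Thus $\phi^{-1}(s)=t$ requires one of $C_1,C_2$ to consist of hybrids, and $f^\times(t)\le2np^{n/\log^3n}$. By Lemma~\ref{lem:orbit},
\[
\gain(x'')\le\frac{4\Lambda}{|B|}\cost_S(x)+2\Lambda n^2p^{n/\log^3n}\|x\|_\infty=o(1)\cost_S(x).
\]
This proves \eqref{eq:ratio}.

For (i), let $Z$ be the set of all transversal splits. By Proposition~\ref{prop:present}(ii),
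\[
|Z|\le|U|+|E(\mu)\setminus E(T)|\le H+|E(T)\setminus E(\mu)|\le n^{1/2+o(1)}.
\]
If $Z$ were nonempty, \eqref{eq:ratio} with $\beta=\frac34+\epsilon$, $x=\mu_Z$ and $S=E(\mu)\setminus Z$ would contradict Lemma~\ref{lem:crit}(i).

For (ii), use \eqref{eq:ratio} with $\beta=\frac12+\epsilon$ and $k=1$. As long as the current set of the algorithm has no transversal split, none is added in the next round. Since $\Salg\subset E(\mu)$, the output contains no split of $U$.
\end{proof}

\begin{proposition}\label{prop:nofalse}
If $c_0<2$, then $E(\mu)\subset E(T)$.
\end{proposition}

\begin{proof}
Choose $\eta\in(0,1/6)$ with $c_0/2<1-2\eta$, and let $U=\{s\in E(T):\gamma(s)>(\frac12-\eta)\log n\}$. This set is connected, and $E(T)\setminus U\subset E(\mu)$ by Proposition~\ref{prop:present}(i). Suppose that $Z=E(\mu)\setminus E(T)$ is nonempty. Its members are rivals for $U$, and $|Z|\le|U|\le n^{1/2+o(1)}$ by \eqref{eq:few}.

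We bound $\sum_{t\in Z}f(t)$ using the two cases of Lemma~\ref{lem:rivals}. By \eqref{eq:move} and the count of branches following it, the first case contributes at most
\[
|Z|(8p+16np^2)n^{-1/2+\eta}\le n^{-1+\eta+o(1)}.
\]
In the second case, a side $A$ of $t$ lies in $\phi^{-1}(C)$ for a block $C$. This has probability at most $(p|C|/n)^{|A\setminus C|}$, and $A\setminus C\ne\emptyset$. If $|A\setminus C|=1$, then $A$ is $C$ together with one taxon. By compatibility there are at most two such sides for each $C$, and together they contribute at most $2p$. The other pairs $(A,C)$ contribute at most $2|Z|p^2$.

For $x=\mu_Z$ we conclude that $\gain(x)\le n^{-1+\eta+o(1)}\|x\|_\infty$. The longest split of $x$ conflicts with some $s\in E(T)$, and $s$ is compatible with $S=E(\mu)\cap E(T)$. Since $\gamma(s)\le np/2$,
\[
\cost_S(x)\ge f(s)\|x\|_\infty\ge n^{-c_0/2-o(1)}\|x\|_\infty>\gain(x).
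\]
This contradicts Lemma~\ref{lem:crit}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $T$ satisfy (i) and (ii) of Lemma~\ref{lem:tree}, and take $c_0=57$. We apply the preceding results with $4\Lambda$ in place of $\Lambda$. By the definition of $k_T$,
\[
\max_{s\in E(T)}\gamma(s)=2np\,u_T(1-u_T)=\frac{np}{k_T}\cdot\frac34\log n .
\]

In case (i), every split of $T$ satisfies the inequality in Proposition~\ref{prop:present}(ii), for a suitable fixed $\epsilon$. As only a fraction less than one of $E(T)\setminus S_0$ can do so, this set is empty. Hence $E(\mu)=E(T)$. The first part of (iii) follows in the same way from Proposition~\ref{prop:present}(i).

Now let $U$ be the corridor from Lemma~\ref{lem:tree}(ii), with attached taxa $B$. If $np\le c_0\log n$, the values of $\gamma$ on $U$ are within $6c_0$ of the maximum. Proposition~\ref{prop:absent} then gives the claim about $\mu$ in (ii), and the second part of (iii). If $np>c_0\log n$, the taxa of $B$ have depth at least $n/4\ge14\log(4\Lambda n)/p$ for large $n$. The same two claims then follow from Theorem~\ref{thm:hub} and $\Salg\subset E(\mu)$. The set $B$ depends only on $T$, so Lemma~\ref{lem:sample} gives the claim about sample means.
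\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Let $(\beta,S)$ be either $(\frac34,E(\mu))$ or $(\frac12,\Salg)$, and fix $\eta\in(0,1/4)$. We divide $E(T)$ into three parts.

The splits with $\gamma(s)\le(\beta-\eta)\log n$ lie in $E_\beta$ by \eqref{eq:asym}. By Proposition~\ref{prop:present}, all but at most $n^{1/2-\eta+o(1)}$ of them lie in $S$, with probability tending to one.

The splits with $\gamma(s)\ge(\beta+\eta)\log n$ lie outside $E_\beta$ and have size at least $n/(4c)$. By Lemma~\ref{lem:tree}(iii), with probability tending to one, all but $\epsilon\sqrt n/3$ of them lie on a corridor on which $\gamma\ge(\beta+\eta/2)\log n$. These lie outside $S$ by Proposition~\ref{prop:absent}.

The remaining splits have size $un$ with $|2cu(1-u)-\beta|<\eta$. This confines $u$ to an interval of length $O(\sqrt\eta)$ that is bounded away from zero. By \eqref{eq:count}, their expected number is $O(\sqrt{\eta n})$ for large $n$. So their number exceeds $\epsilon\sqrt n/3$ with probability $O(\sqrt\eta/\epsilon)$.

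Letting $n\to\infty$ and then $\eta\to0$ proves the two inequalities. The last assertion is Proposition~\ref{prop:nofalse} with $c_0=\max\{c,1\}$.
\end{proof}

\end{document}
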